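# Optimal Certified Detection of Adversarial Features for Random Subspace Method

Claude

*Autonomous unpublished manuscript*

## Abstract

A random subspace ensemble classifies an input by voting over random subsets of its features. When an attack changes the outcome, the explanation should reveal the modified features. Wang and Jia (2026) gave the first certificate of this kind, for their attribution method EnsembleSHAP. In this work, we determine how many modified features *any* attribution method can be certified to reveal from the clean voting margin, in the limit of many features. We give a ranking that attains this number with a list whose length does not grow with the input. Near the threshold for revealing a modified feature, this length is optimal up to an absolute constant. A second ranking attains the same number in polynomial time, whereas EnsembleSHAP provably does not attain it. We also show that the earlier certificate fails on an input with 17 features, and we replace it, for two labels, by a necessary and sufficient condition.

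## 1 Introduction

The random subspace method (Ho, 1998) runs a base model on random groups of $k$ out of $d$ features and returns the most frequent label. It underlies certified defenses against sparse attacks (Levine & Feizi, 2020; Zeng et al., 2023). Let $\pi_j$ be the probability that a group avoids $j$ given features. If the clean label leads by a margin $\Delta>2(1-\pi_T)$, then modifying $T$ features cannot change it. Beyond this range an attack may succeed, and the user needs to locate it. Theorem 1 of Wang and Jia (2026) gives conditions meant to ensure that the $e$ features ranked highest by EnsembleSHAP contain at least $r$ modified ones.

However, that theorem has three limitations. Firstly, its conditions cannot be met for large $d$ once a group contains more than one modified feature on average, even if the clean vote is unanimous. Secondly, it has no converse, so it leaves open what another method could achieve. Thirdly, its proof overlooks attacks that also withdraw votes from the target label, and these give a counterexample.

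**Our contributions.** For any number of labels, we certify the detection of $r$ modified features whenever

$$\pi_{r-1}\Big(2-\frac{1-\Delta}{\pi_T}\Big)>1. \tag{1}$$

At a fixed ratio $k/d$, the list length does not grow with $d$ (Theorem 1), and the same threshold can be reached in polynomial time (Theorem 2). For $r=1$, condition (1) reads $\Delta>1-\pi_T$. Detection therefore needs half the margin that label certification needs, and a unanimous vote allows detection for every $T$.

If (1) is strictly reversed and $d$ is large, every method fails, even when it reports all but $T$ features. We also prove a matching lower bound on the list length (Theorem 3). Finally, for two labels, we find the best certificate for EnsembleSHAP that can be derived from its clean scores (Theorem 4).

## 2 Background and Related Work

### 2.1 Random Subspace Method

We identify the features with $[d]$. Let $z$ be a uniformly random $k$-subset of $[d]$, and let $h(z)\in[C]$ be the vote of the base model when the features of $x$ outside $z$ are masked. The base model is arbitrary and may be randomized. The ensemble label $H(x)$ maximizes $p_c=\Pr(h(z)=c)$. The *margin* is the difference between the two largest values of $p_c$. We write

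$$X_A=|z\cap A|,\qquad \pi_j=\binom{d-j}{k}\Big/\binom dk .$$

In limit statements, $d\to\infty$ and $k/d\to q_0\in(0,1)$, while $T$, $r$ and $\Delta$ are fixed. Then $\pi_j\to\rho^j$, where $\rho=1-q_0$ is the dropping rate.

### 2.2 Feature Attribution

**The existing certificate.** EnsembleSHAP ranks features by $\alpha_i^c=\frac1k\Pr(i\in z,\ h(z)=c)$, where $c$ is the predicted label. Consider two labels, and let $\alpha_1\ge\dots\ge\alpha_d$ be the exact clean scores of the losing label. For $r=1$, Wang and Jia (2026) assert detection if

$$\frac1T\Big[\frac{\Delta}{2k}+\sum_{i>d-T}\alpha_i\Big]\ge\alpha_e+\frac1d-\frac{\binom{d-1-T}{k-1}}{k\binom dk} \tag{2}$$

or

$$\frac{\Delta}{2k}\Big(\frac1T-\frac{k-1}{e}\Big)\ge\frac1e\sum_{i\le e}\alpha_i-\frac1T\sum_{i>d-T}\alpha_i. \tag{3}$$

For $e\le d-T$, condition (2) forces $\Delta\ge2q_0T(1-\rho^T)$ in the limit, and (3) forces $e\ge T(k-1)$. Both are impossible for large $d$ when $q_0T>1$. We know of no later improvement of this certificate.

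**Related techniques.** Soloff et al. (2024) show by a second-moment argument that few single deletions can substantially change a bagged prediction. Ma and Sun (2026) study the stability of feature bagging. Our setting involves joint deletions of sets that may overlap. Our first ranking draws on the covering idea of Pitt (1985), which adds one random element of an uncovered set. Our second ranking applies the variance-based Shapley value of Owen (2014) to random masks, and Fel et al. (2021) earlier used Sobol' indices of masks for attribution. Our lower bound uses blocks of features, as in the tribes function of Ben-Or and Linial (1985).

## 3 Algorithm Design

### 3.1 Problem Formulation

The clean input $x$ has label $y$ and margin at least $\Delta\in(0,1]$. An attacker modifies a set $M^*$ of at most $T$ features and obtains $x'$ with label $y'\ne y$. We denote the votes on $x'$ by $h'$. They agree with $h$ whenever $X_{M^*}=0$.

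An attribution method has access to $x'$ and the base model, and reports a list $E$ of $e$ features. Following Wang and Jia, the *certified detection size* $\mathcal D(x,T)$ is the minimum of $|M^*\cap E|$ over all successful attacks. Ties in the attacked vote and in the scores are resolved in the attacker's favor. Throughout, $1\le r\le T$ and $d>2T+k$, and we put $t=T-r+1$.

### 3.2 Design Goal

We want $\mathcal D(x,T)\ge r$ under the weakest possible condition on $\Delta$, and with the shortest possible list. The ranking should not need $\Delta$ as an input, because the user never sees $x$.

### 3.3 Our Design

**Greedy ranking.** For $c\ne y'$, let

$$g_c=\mathbb I(h'(z)=c)-\mathbb I(h'(z)=y'),\qquad \mu_c(A)=\mathbb E[g_c\mid X_A=0].$$

Thus $\mu_c(A)$ is the lead of $c$ over $y'$ after $A$ is deleted. Put

$$q=\frac{k}{d-2T},\qquad b=\frac1{1-q},\qquad \psi(n)=\frac{b^n-1}{n}.$$

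Start with the empty list $E_1$. Round $l=1,\dots,d$ has two steps.

1. Among all $c\ne y'$ and all $M\not\subseteq E_l$ with $|M|\le T$, choose the pair $(M_l,c_l)$ with the largest *gain*
$$\frac{\pi_{|M\cap E_l|}\,\big(\mu_c(M)-\mu_c(M\cap E_l)\big)}{|M\setminus E_l|}.$$
Set $t_l=|M_l\setminus E_l|$.
2. Form $E_{l+1}$ by appending the feature $i_l\in M_l\setminus E_l$ with the largest weight
$$w_l(i)=\sum_{j\le l:\ i\in M_j}\frac{\psi(|M_j\setminus E_l|)}{t_j}.$$

The first step finds a deletion whose effect the current list does not explain. The second favors features shared by many such deletions. The method reports $E_{e+1}$.

**Agreement ranking.** Fix $\bar q\in(0,1)$, and let a random set $w$ contain each feature independently with probability $\bar q$. Let $Y(w)$ be the vote of $h'$ on a uniform $k$-subset of $w$, or a uniform label if $|w|<k$. For $S\subseteq[d]$, obtain $w^S$ from $w$ by resampling the memberships outside $S$. Define

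$$v(S)=\Pr\big(Y(w)=Y(w^S)\big),$$

where the two votes use fresh randomness. The score of feature $i$ is its Shapley value $\phi_i=\mathbb E[v(S_i\cup\{i\})-v(S_i)]$, where $S_i$ is the set of predecessors of $i$ in a uniformly random order.

Four queries give an unbiased estimate of $\phi_i$ with values in $[-1,1]$. For confidence $1-\beta$, we average $\lceil8e^2\ln(2d/\beta)\rceil$ independent estimates per feature and report the top $e$ features.

**Computation cost.** The greedy ranking can reuse the votes sampled for the prediction (Appendix E), but it searches $d^{O(T)}$ sets. The agreement ranking makes $O(de^2\log(d/\beta))$ new queries, runs in polynomial time, and does not need to know $T$.

## 4 Theoretical Analysis

We first bound the margin that survives deletion of the modified features. We then state the certificates and their converse, and finally return to EnsembleSHAP.

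### 4.1 Margin on Feature Subsets

Let $\theta$ be any number satisfying

$$\theta\le\Pr(h(z)=y\mid X_M=0)-\Pr(h(z)=c\mid X_M=0)$$

for all $c\ne y$ and $|M|\le T$. In particular, $\mu_y(M^*)\ge\theta$. The groups meeting $M$ contribute at most $1-\pi_{|M|}$ to the clean margin, so we may always take

$$\theta=1-\frac{1-\Delta}{\pi_T}. \tag{4}$$

Our bounds use the quantities

$$\gamma=\pi_{r-1}(1+\theta)-1,\qquad \Lambda(q,T)=\frac{\big(1-(1-q)^T\big)^2}{q\,(1-q)^T}.$$

With the choice (4), the condition $\gamma>0$ is exactly (1).

### 4.2 Certified Detection of Adversarial Features

**Theorem 1.** *Suppose that $\gamma>0$ and $qT^2\le d-T-k$. The greedy ranking has $\mathcal D(x,T)\ge r$ whenever*

$$e+1>\frac{4T}{\gamma^2}\sum_{n=1}^T\psi(n). \tag{5}$$

*The right side is at most $8\Lambda(q,T)/\gamma^2$. It may be halved if $C=2$. If $\gamma\le tk/d$, it may also be multiplied by $(t/T)^2$.*

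The assumption on $qT^2$ holds for all large $d$. The proof is in Appendix A. Its idea is that a bounded vote cannot be sensitive to many deletions unless they overlap heavily, and the greedy ranking keeps their overlap small.

**Theorem 2.** *Let $\eta=\Pr(\mathrm{Bin}(d-T,\bar q)<k)$. Suppose that $\gamma>\eta$ and*

$$e>\frac{4T\big((1-\bar q)^{-T}-1\big)\big(1+\bar q(r-1)\big)}{(\gamma-\eta)^2}.$$

*For each successful attack, the agreement ranking reports at least $r$ modified features with probability at least $1-\beta$.*

The proof is in Appendix B. Taking $\bar q=k/d+d^{-1/3}$ gives $\eta\to0$, so the threshold is again (1) in the limit. The list length exceeds $8\Lambda(q,T)/\gamma^2$ by a factor of at most $O(1+q_0T)$.

### 4.3 Optimality of the Certificate

Let $\gamma_0=\rho^{r-1}\big(2-(1-\Delta)\rho^{-T}\big)-1$ be the limit of $\gamma$ under (4), and let $\zeta=2\rho^{r-1}-1$.

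**Theorem 3.** *Assume one of the following:*

*(a) $\gamma_0<0$ and $e\le d-T$;*

*(b) $0<\gamma_0\le\zeta(1-\rho^t)/8$ and $e<\zeta^2\Lambda(q_0,t)/(192\gamma_0^2)$.*

*For all large $d$, there are a deterministic two-label base model and an input $x'$ with the following property. For every list $E$ of $e$ features, some input $x$ with margin at least $\Delta$ and $H(x)\ne H(x')$ differs from $x'$ in exactly $T$ features, fewer than $r$ of which lie in $E$.*

The proof is in Appendix C. The theorem applies even to methods with full knowledge of the base model and unlimited computation. Apart from the boundary case $\gamma_0=0$, Theorems 1 and 3(a) determine the best detection size that can be certified from the margin. It is $0$ if $\Delta<1-\rho^T$, and otherwise it is

$$\min\Big\{T,\ \Big\lceil\log_{1/\rho}\big(2-(1-\Delta)\rho^{-T}\big)\Big\rceil\Big\}. \tag{6}$$

In the range of (b), we have $\gamma_0\le tq_0/8$, so the last clause of Theorem 1 applies. Moreover, $(1-\rho^T)/T\le(1-\rho^t)/t$ and $\rho^{r-1}>1/2$. The shortest sufficient list length $e^*$ therefore satisfies, for large $d$,

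$$\frac{\zeta^2}{192}\cdot\frac{\Lambda(q_0,t)}{\gamma_0^2}\ \le\ e^*\ \le\ 16\,\frac{\Lambda(q_0,t)}{\gamma_0^2}.$$

These bounds agree up to an absolute constant for $r=1$, and more generally whenever $\rho^{r-1}\ge2/3$.

### 4.4 The Exact Certificate for EnsembleSHAP

The results of this section are proved in Appendix D.

**Proposition 1.** *For $d=17$, $k=2$, $T=4$ and $e=6$, there is a deterministic two-label base model for which both (2) and (3) hold strictly, but EnsembleSHAP has $\mathcal D(x,T)=0$.*

We now give a replacement that uses the same statistics. Let $C=2$, $r\le e\le d-T$, and order the clean scores of $y'$ as $\alpha_1\ge\dots\ge\alpha_d$. Let $M$ consist of the last $T$ features, $U$ of the last $t$, and $V$ of the first $e-r+1$. These sets also appear in the argument of Wang and Jia. For multipliers $\kappa\ge0$, $\nu\in\mathbb R_{\ge0}^V$ and $\xi\in\mathbb R^d$, put

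$$\ell(z)=\kappa+\sum_{i\in V}\nu_i\Big(\mathbb I(i\in z)-\frac{X_U}{t}\Big),\qquad \xi(z)=\sum_{i\in z}\xi_i .$$

We write $u_+=\max(u,0)$.

**Theorem 4.** *EnsembleSHAP has $\mathcal D(x,T)\ge r$ for every, possibly randomized, base model with clean scores $\alpha$ if and only if some multipliers satisfy*

$$k\sum_i\xi_i\alpha_i+\mathbb E\Big[\mathbb I(X_M=0)\big(\ell(z)-\xi(z)\big)_++\mathbb I(X_M>0)\big(\ell(z)_++(-\xi(z))_+\big)\Big]<\frac\kappa2. \tag{7}$$

*In particular, $\mathcal D(x,T)\ge1$ for any clean scores if*

$$\Delta>\frac{Tk}{d}+\frac Td\sqrt{\frac{k(d-k)}{e}}. \tag{8}$$

No certificate for EnsembleSHAP can reach the threshold (1), because the ranking itself fails earlier.

**Proposition 2.** *There is an absolute constant $c_0$ with the following property. If $Tq_0(1-q_0)\ge c_0$ and $d$ is large, then for some base model an input with $\Delta=1$ admits a successful attack whose $T$ modified features EnsembleSHAP ranks last. The same holds for $q_0=0.2$ and $T=8$.*

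## 5 Evaluation of the Certificates

We evaluate the formulas for two labels and large $d$, at the default dropping rate $\rho=0.8$ that Wang and Jia use for certified defense. The two middle columns concern $r=1$.

| $T$, $\Delta$ | Conditions (2) and (3) | Theorem 1 | Optimal detection size (6) |
|---|---|---|---|
| $4$, $0.9$ | need $e\ge4(k-1)\approx0.8d$ | $e=16$ | 3 |
| $6$, $0.9$ | never hold | $e=65$ | 3 |
| $8$, $1$ | never hold | $e=51$ | 4 |

In the first row, Theorem 1 certifies two features with $e=33$ and three with $e=157$. For EnsembleSHAP itself, (8) certifies one feature with $e=257$. In the last row, Proposition 2 shows that EnsembleSHAP can fail for every $e\le d-T$.

## 6 Conclusion and Future Work

We found the sharp margin threshold for certified detection, rankings that attain it, and the exact two-label certificate for EnsembleSHAP. Three questions remain: 1) the optimal list length when $\zeta$ is small or $\gamma_0$ is above the range of Theorem 3(b); 2) whether the length in Theorem 1 can be attained in polynomial time; and 3) how the rankings perform on trained models, which we have not tested.

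## References

M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*, 1985.

T. Fel et al. Look at the variance! Efficient black-box explanations with Sobol-based sensitivity analysis. *NeurIPS*, 2021.

T. K. Ho. The random subspace method for constructing decision forests. *IEEE TPAMI*, 1998.

A. Levine and S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. *AAAI*, 2020.

Y. Ma and Q. Sun. Feature bagging provides stability. arXiv:2607.26964, 2026.

A. B. Owen. Sobol' indices and Shapley value. *SIAM/ASA Journal on Uncertainty Quantification*, 2014.

L. Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.

J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.

Y. Wang and J. Jia. EnsembleSHAP: Faithful and certifiably robust attribution for random subspace method. arXiv:2603.30034, 2026.

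J. Zeng, J. Xu, X. Zheng and X. Huang. Certified robustness to text adversarial attacks by randomized [MASK]. *Computational Linguistics*, 2023.

## A Proof for Certified Detection of Adversarial Features

*Proof sketch.* While fewer than $r$ modified features are listed, every round has a large gain. Each gain is the inner product of a vote with a test function. Lemma 1 bounds the inner product of two test functions in terms of the unlisted features they share, and the weights $w_l$ bound the total of these inner products. Over $m$ rounds, the gains sum to order $m$, while the sum of the test functions has norm of order $\sqrt m$. This bounds $m$.

We now give the complete proof. Write $L_A=\mathbb I(X_A=0)/\pi_{|A|}$, so that $\mu_c(A)=\mathbb E[g_cL_A]$. We abbreviate $A\cup\{j\}$ to $A+j$.

**Lemma 1.** *Assume $qT^2\le d-T-k$. Let $R\subseteq M$ and $R'\subseteq M'$, with $|M|,|M'|\le T$ and $R\cap M'\subseteq R'$. Put $a=|M\cap(M'\setminus R')|$. Then*

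$$\mathbb E\big[(L_M-L_R)(L_{M'}-L_{R'})\big]\le\frac{b^a-1}{\pi_{|R'|}}.$$

*Proof.* The ratios $\varphi_n=\pi_{n+1}/\pi_n=1-k/(d-n)$ decrease in $n$ and are at least $1/b$ for $n\le2T$. Hence, for sets of size at most $T$,

$$F(A,B):=\mathbb E[L_AL_B]=\frac{\pi_{|A\cup B|}}{\pi_{|A|}\pi_{|B|}}\le\frac1{\pi_{|A\cap B|}}. \tag{9}$$

For $j\notin A\cup B$, direct calculation gives

$$\frac{F(A,B+j)}{F(A,B)}=\frac{\varphi_{|A\cup B|}}{\varphi_{|B|}}=1-\frac{k\,|A\setminus B|}{(d-|A\cup B|)(d-|B|-k)}. \tag{10}$$

Pass from $R'$ to $M'$ by adding one feature at a time. Consider a step from $B$ to $B+j$, and put $D=L_{B+j}-L_B$. By assumption, $j\notin R$. For $A\subseteq M\setminus\{j\}$, equation (10) gives

$$\mathbb E[L_AD]=-\frac{k\,J(A)}{d-|B|-k},\qquad J(A)=\frac{F(A,B)\,|A\setminus B|}{d-|A\cup B|}.$$

We claim that $J(A+i)\ge J(A)$ for every $i\in M\setminus(A+j)$. If $i\in B$, adding $i$ multiplies $F$ by $1/\varphi_{|A|}\ge1$ and changes nothing else. If $i\notin B$, then (10), with the roles of the sets exchanged, shows that $F$ is multiplied by at least

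$$1-\frac{qT}{d-T-k}\ge1-\frac1T.$$

In this case the denominator of $J$ decreases, and $n=|A\setminus B|\le T-1$ increases by one. Since $(n+1)(1-1/T)\ge n$, the claim follows.

Now take $A=M\setminus\{j\}$, which contains $R$. By the claim,

$$\mathbb E[(L_M-L_R)D]\le\mathbb E[(L_M-L_A)D].$$

The right side vanishes if $j\notin M$. If $j\in M$, conditioning on $X_{A\cup B}=0$ shows that it equals

$$F(A,B)\Big[1-\varphi_{|A\cup B|}+\varphi_{|A\cup B|}\Big(\frac1{\varphi_{|A|}}-1\Big)\Big(\frac1{\varphi_{|B|}}-1\Big)\Big].$$

Because $\varphi_{|A\cup B|}\le\varphi_{|A|}$, the bracket is at most $q+q(b-1)=b-1$. If $n$ features of $M$ were added in earlier steps, then $|A\cap B|\le|R'|+n$, and (9) gives $F(A,B)\le b^n/\pi_{|R'|}$. Summing over $n=0,\dots,a-1$ proves the lemma. ∎

**Lemma 2.** *Assume $qT^2\le d-T-k$, and put $\bar\psi=\frac1T\sum_{n=1}^T\psi(n)$. If the pairs used in rounds $1,\dots,m$ all have gain at least $\delta>0$, then $m\le4\bar\psi/\delta^2$. For $C=2$, we have $m\le2\bar\psi/\delta^2$.*

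*Proof.* Let $R_l=M_l\cap E_l$ and $u_l=\pi_{|R_l|}(L_{M_l}-L_{R_l})/t_l$. The gain in round $l$ is $\mathbb E[g_{c_l}u_l]$. For $j\le l$, put $a_{jl}=|(M_j\cap M_l)\setminus E_l|$. Since $R_j\subseteq E_l$, Lemma 1 gives

$$\mathbb E[u_ju_l]\le K_{jl}:=\frac{b^{a_{jl}}-1}{t_jt_l}.$$

The function $\psi$ is increasing, by convexity of $n\mapsto b^n$. The chosen weight $w_l(i_l)$ is at least the average weight on $M_l\setminus E_l$, so

$$w_l(i_l)\ge\frac1{t_l}\sum_{j\le l:\ a_{jl}>0}\frac{a_{jl}\,\psi(|M_j\setminus E_l|)}{t_j}\ge\sum_{j\le l}K_{jl}.$$

Whenever $M_j$ contributes to $w_l(i_l)$, its number of unlisted features drops by one. Therefore

$$\sum_{j\le l\le m}K_{jl}\le\sum_{l\le m}w_l(i_l)\le\sum_{j\le m}\frac1{t_j}\sum_{n=1}^{t_j}\psi(n)\le m\bar\psi .$$

Let $W_c=\sum_{l\le m:\,c_l=c}u_l$ and $W=\sum_cW_c$. Since every $K_{jl}$ is nonnegative, both $\mathbb EW^2$ and $\sum_c\mathbb EW_c^2$ are at most $2m\bar\psi$.

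The sum $\sum_cg_cW_c$ equals $-W$ when $h'(z)=y'$, and equals $W_{h'(z)}$ otherwise. With $p'=\Pr(h'(z)=y')$, Cauchy–Schwarz gives

$$m\delta\le\mathbb E\sum_cg_cW_c\le\big(\sqrt{p'}+\sqrt{1-p'}\big)\sqrt{2m\bar\psi}\le\sqrt{4m\bar\psi}.$$

For two labels, we have instead $m\delta\le\mathbb E|W|\le\sqrt{2m\bar\psi}$. ∎

*Proof of Theorem 1.* Since $y'$ wins on $x'$, we have $\mathbb Eg_y\le0$. Also $g_y\ge-1$. For any set $R$ of size $s\le T$, it follows that

$$\pi_s\,\mu_y(R)\le\mathbb Eg_y+1-\pi_s\le1-\pi_s. \tag{11}$$

Suppose that $|M^*\cap E_{e+1}|<r$. For $l\le e+1$, the set $R=M^*\cap E_l$ has some size $s\le r-1$, and

$$\pi_s\big(\mu_y(M^*)-\mu_y(R)\big)\ge\pi_s(1+\theta)-1\ge\gamma>0. \tag{12}$$

Thus $M^*\not\subseteq E_l$, and $(M^*,y)$ is a candidate in round $l$. As $|M^*\setminus E_l|\le T-s$, its gain is at least $\gamma/T$. Lemma 2 with $m=e+1$ and $\delta=\gamma/T$ contradicts (5), or its halved form when $C=2$.

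Next suppose that $\gamma\le tk/d$. Since $\pi_s/\pi_{r-1}\ge1+(r-1-s)k/d$, we have

$$\pi_s(1+\theta)-1\ge\gamma+(r-1-s)\frac kd\ge\frac{\gamma(T-s)}{t}.$$

We may then take $\delta=\gamma/t$, which gives the factor $(t/T)^2$.

Finally, $b^{-n/2}\psi(n)=2\sinh(\frac n2\ln b)/n$ increases in $n$. Using $1-b^{-1/2}\ge q/2$, we obtain

$$T\sum_{n=1}^T\psi(n)\le(b^T-1)\sum_{i=0}^{T-1}b^{-i/2}\le\frac{2(b^T-1)(1-b^{-T})}{q}=2\Lambda(q,T).\qquad∎$$

## B Proof for the Agreement Ranking

*Proof of Theorem 2.* Expand $P_c(w)=\Pr(Y(w)=c\mid w)$ in the orthonormal basis

$$\chi_A(w)=\prod_{i\in A}\frac{\mathbb I(i\in w)-\bar q}{\sqrt{\bar q(1-\bar q)}},\qquad A\subseteq[d].$$

Denote the coefficients by $\widehat P_c(A)$, and put $m_A=\sum_c\widehat P_c(A)^2$. Orthogonality gives $v(S)=\sum_{A\subseteq S}m_A$. Hence, as in Owen (2014),

$$\phi_i=\sum_{A\ni i}\frac{m_A}{|A|}\ge0,\qquad\sum_i\phi_i\le1.$$

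By Hoeffding's inequality, with probability at least $1-\beta$ every estimate is within $1/(2e)$ of its mean. Some reported feature has $\phi_i\le1/e$. On this event, every unreported feature therefore has $\phi_i\le2/e$.

Suppose that $R=M^*\cap E$ has size less than $r$. Let $U=M^*\setminus E$ and $G=P_y-P_{y'}$. By symmetry, for $|A|\le T$,

$$\mathbb E[G\mid w\cap A=\emptyset]=\Pr\big(\mathrm{Bin}(d-|A|,\bar q)\ge k\big)\,\mu_y(A).$$

For $A=M^*$ this is at least $\theta-\eta$, because $0<\theta\le1$. For $A=R$ it is at most $1/\pi_{r-1}-1$, by (11). The difference is at least $\gamma/\pi_{r-1}-\eta\ge\gamma-\eta$. With $\omega=\bar q/(1-\bar q)$, this reads

$$\gamma-\eta\le\sum_{A\subseteq M^*,\ A\cap U\ne\emptyset}\widehat G(A)\,(-\sqrt\omega)^{|A|}.$$

For these sets, $\widehat G(A)^2\le2m_A$ and $|A|/|A\cap U|\le1+|A\cap R|$. Applying Cauchy–Schwarz over the same sets gives

$$\begin{aligned}(\gamma-\eta)^2&\le\Big(\sum_A2m_A\frac{|A\cap U|}{|A|}\Big)\Big(\sum_A\omega^{|A|}(1+|A\cap R|)\Big)\\&\le2\Big(\sum_{i\in U}\phi_i\Big)\big((1+\omega)^{|U|}-1\big)(1+\omega)^{|R|}(1+\bar q|R|)\\&\le\frac{4T}{e}\big((1-\bar q)^{-T}-1\big)\big(1+\bar q(r-1)\big).\end{aligned}$$

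This contradicts the assumption on $e$. ∎

## C Proof for Optimality

*Proof of Theorem 3.* Put $\theta_0=1-(1-\Delta)\rho^{-T}$ and $\tau=\rho^{-(r-1)}-1$. Then

$$\gamma_0=\rho^{r-1}(\theta_0-\tau),\qquad\zeta=\rho^{r-1}(1-\tau).$$

Fix a set $R$ of $r-1$ features. Write $\mathbb E_0$ for expectation when features belong to $z$ independently with probability $q_0$.

**Building a base model.** Suppose that $g(z)\in[-1,1]$ depends on a fixed finite set of features, and that a family $\mathcal F$ of $T$-sets satisfies

$$\mathbb E_0g=0,\qquad\mathbb E_0[g\mid X_M=0]>\theta_0\quad\text{for all }M\in\mathcal F. \tag{13}$$

These conditional means take finitely many values. Replacing $g$ by $(1-\varepsilon)g-\varepsilon$ for a small $\varepsilon>0$ makes its mean negative and preserves the strict inequalities. For large $d$, all these inequalities also hold for uniform $k$-subsets, with slack bounded away from zero.

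Round the values $g(z)$ independently to signs $\tilde g(z)$ with the same means. There are at most $d^T+1$ averages to preserve, each over at least $d-T$ groups. By Hoeffding's inequality and a union bound, for large $d$ some rounding preserves half the slack in all of them.

Let the features be bits, and let $x'$ be all zeros. The base model votes $y$ if it sees a one or if $\tilde g(z)=1$, and votes $y'$ otherwise. Then $H(x')=y'$. For $M\in\mathcal F$ and large $d$, the input with ones exactly on $M$ has label $y$ and margin

$$1-\pi_T+\pi_T\,\mathbb E[\tilde g\mid X_M=0]\ge\Delta.$$

It remains to arrange (13) so that every list meets some member of $\mathcal F$ in fewer than $r$ features.

**Case (a).** Let $\mathcal F$ consist of all $T$-sets containing $R$. A list of at most $d-T$ features omits $t$ features outside $R$. Together with $R$, these form the required member of $\mathcal F$.

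If $\tau\le1$, set $g=\tau$ when $X_R=0$ and $g=-1$ otherwise. Then (13) holds because $\tau>\theta_0$. If $\tau>1$, directly set $\tilde g=1$ when $X_R=0$ and $\tilde g=-1$ otherwise. Its mean tends to $\zeta<0$, and all the clean inputs have margin $1$.

**Case (b).** Here $0\le\tau<1$. Set

$$\pi=\rho^t,\qquad s=\min\Big\{t,\Big\lfloor\frac1{2q_0}\Big\rfloor\Big\},\qquad W=\frac{\zeta(1-\pi)}{2\gamma_0}\ge4,\qquad m=\Big\lceil\frac{W^2}{24\pi(1-\pi)}\Big\rceil .$$

Then $\rho^s\ge1/2$. Since $1-\pi\le\min(1,tq_0)$, we also have $s+1\ge(1-\pi)/(2q_0)$.

Take $m$ disjoint blocks of $t+s$ features outside $R$. Let $\mathcal F$ consist of the sets $R\cup U$, where $U$ is a $t$-subset of a block. Because

$$m(s+1)\ge\frac{\zeta^2\Lambda(q_0,t)}{192\gamma_0^2}>e,$$

every list has at most $s$ features in some block, and so misses some $U$ entirely.

Let $Y$ count the blocks that $z$ avoids. Under $\mathbb E_0$ it is binomial with success probability $P=\rho^s\pi\in[\pi^2,\pi]$. Its variance satisfies $\sigma^2\le2m\pi(1-\pi)$, so

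$$1+6\sigma^2\le W^2/2+4<W^2.$$

Let $\tilde Y$ be an independent copy of $Y$. Put $Z=Y-\tilde Y$ and $G(j)=\mathbb E_0\,\mathrm{sign}(j-\tilde Y)$. By symmetry, $\mathbb E_0G(Y)=0$. The variable $Z$ is a sum of independent symmetric variables in $\{-1,0,1\}$, so $\mathbb E_0Z^2=2\sigma^2$ and $\mathbb E_0Z^4\le2\sigma^2+12\sigma^4$. Hölder's inequality gives

$$\mathrm{Cov}(Y,G(Y))=\tfrac12\mathbb E_0|Z|\ge\frac{(\mathbb E_0Z^2)^{3/2}}{2(\mathbb E_0Z^4)^{1/2}}\ge\frac{\sigma^2}{\sqrt{1+6\sigma^2}}>\frac{\sigma^2}{W}.$$

Let $D$ be the mean of $G(Y)$ given that a fixed block is avoided, minus its mean given that the block is met. Summing over the blocks gives $\mathrm{Cov}(Y,G(Y))=\sigma^2D$, so $D>1/W$.

Conditioning on $X_U=0$ raises the probability of avoiding the block of $U$ from $P$ to $\rho^s$, and leaves the other blocks unchanged. Hence

$$\mathbb E_0[G(Y)\mid X_U=0]=\rho^s(1-\pi)D>\frac{1-\pi}{2W}=\frac{\gamma_0}{\zeta}.$$

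Set $g=\tau+(1-\tau)G(Y)$ when $X_R=0$, and $g=-1$ otherwise. Its mean is zero. Given $X_{R\cup U}=0$, its mean exceeds $\tau+(1-\tau)\gamma_0/\zeta=\theta_0$. This is (13). ∎

## D Proofs for EnsembleSHAP

*Proof of Proposition 1.* View the groups that vote $y'$ as the edges of a graph on $\mathbb Z_{17}$. A feature's score is its degree divided by $272$. On the clean input, join vertices at cyclic distance at most $3$. This gives $51$ of the $136$ possible edges, so $\Delta=1/4$ and every score is $6/272$. Condition (2) reads $10.25/272\ge10/272$, and (3) reads $\frac1{16}(\frac14-\frac16)\ge0$.

Let $M^*=\{0,1,2,3\}$. We are free to choose the base model's votes on groups that contain a modified value. Remove the six edges inside $M^*$, and add the $24$ edges from $M^*$ to $\{7,\dots,12\}$, none of which was present. There are now $69$ edges, so $y'$ wins. The six features $7,\dots,12$ have degree $10$, the modified features have degree $9$, and the others have degree $6$. No modified feature is reported. ∎

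The earlier proof asserts that the scores on $M^*$ rise by at least $\Delta/(2k)$ in total. Here that would be $17/272$, but they rise by $12/272$.

*Proof of Theorem 4.* For a function $a$ on groups, let $s_i(a)=\frac1k\mathbb E[a(z)\mathbb I(i\in z)]$. For now, allow arbitrary sets $U\subseteq M$ and $V\subseteq[d]\setminus M$ with $|M|=T$, $|U|=t$ and $|V|=e-r+1$. Let $\mathcal K$ be the polytope of pairs $(a,a')$ of $[0,1]$-valued functions with $s(a)=\alpha$ and with $a=a'$ on $\{X_M=0\}$. Call such a pair a *witness* if

$$\mathbb Ea'\ge\tfrac12,\qquad\min_{i\in V}s_i(a')\ge\max_{i\in U}s_i(a').$$

**Failures correspond to witnesses.** Suppose that an attack has fewer than $r$ reported features. Since $e\le d-T$, we can enlarge $M^*$ to a $T$-set $M$ using unreported features. Choose $U\subseteq M\setminus E$ and $V\subseteq E\setminus M$. The probabilities of voting $y'$ before and after the attack form a witness.

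Conversely, a witness defines a randomized base model and a successful attack on $M$. Break ties so that $V$ precedes $U$. A list containing $r$ features of $M$ would contain a feature of $U$, and hence all of $V$. It would then have at least $e+1$ features, which is impossible.

**The sets in the theorem are the worst case.** Take a witness and features $i,j$ with $\alpha_i\ge\alpha_j$. For each $(k-1)$-set $A$ avoiding both, transfer the amount $c\,(a(A+i)-a(A+j))_+$ from $a(A+i)$ to $a(A+j)$. Choose $c\in[0,1]$ so that the total transferred is $\sum_A(a(A+i)-a(A+j))$, which is nonnegative. This exchanges the clean scores of $i$ and $j$ and preserves all others. Update $a'$ to agree with the new $a$ on $\{X_M=0\}$.

The witness inequalities survive in two cases:

- If $i\in M$ and $j\notin M$, then $a'$ increases only on groups avoiding $M$ and never decreases.
- If $i\notin M\cup V$ and $j\in V$, then $\mathbb Ea'$ is unchanged, and score moves only from $i$ to $j$.

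Exchanging the names $i$ and $j$ now gives a witness with the original scores $\alpha$ and with the roles of $i$ and $j$ swapped. Exchanges of the first kind make $M$ the last $T$ features. Exchanges of the second kind then make $V$ the first $e-r+1$. Finally, permuting the features of $M$ in $a'$ alone makes $U$ the last $t$.

**Duality.** By averaging $a'$ over permutations of $U$, we may replace the maximum over $U$ by the average. So a witness exists exactly when some point of $\mathcal K$ satisfies

$$\mathbb Ea'\ge\tfrac12,\qquad\mathbb E\big[a'(z)\big(\mathbb I(i\in z)-X_U/t\big)\big]\ge0\quad(i\in V).$$

The polytope $\mathcal K$ is nonempty and compact. By separation, no such point exists exactly when some $\kappa,\nu\ge0$ satisfy $\max_{\mathcal K}\mathbb E[a'\ell]<\kappa/2$.

Attach multipliers $\xi_i$ to the constraints $\mathbb E[a(z)\mathbb I(i\in z)]=k\alpha_i$, and maximize separately on each group. Linear programming duality shows that $\max_{\mathcal K}\mathbb E[a'\ell]$ is the minimum over $\xi$ of the left side of (7). This proves the equivalence.

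**The explicit condition.** Let $r=1$ and $\lambda=Tk/d$. Condition (8) implies $\lambda<1$. Any witness satisfies

$$\mathbb Ea'-\mathbb Ea\le\mathbb E[a'X_M]\le\frac Te\mathbb E[a'X_V]\le\lambda\,\mathbb Ea'+\frac{T}{2e}\sqrt{\mathrm{Var}\,X_V}.$$

The last step uses $\mathbb E(X_V-\mathbb EX_V)_+\le\frac12\sqrt{\mathrm{Var}\,X_V}$. We have $\mathrm{Var}\,X_V\le ek(d-k)/d^2$, $\mathbb Ea'\ge1/2$ and $\mathbb Ea\le(1-\Delta)/2$. Substituting these contradicts (8). ∎

*Proof of Proposition 2.* Let $X=X_{M^*}$ with $|M^*|=T$. Let the base model vote $y'$ exactly when it sees between $1$ and $j$ modified values. The clean vote is unanimous for $y$. After the attack, the scores are constant on $M^*$ and constant on its complement. Hence the attack succeeds, with $M^*$ ranked last, provided that

$$\Pr(1\le X\le j)>\tfrac12,\qquad\mathbb E\big[(X-\mathbb EX)\,\mathbb I(1\le X\le j)\big]<0.$$

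It suffices to check these strict inequalities for the limit law $\mathrm{Bin}(T,q_0)$. Put $\sigma^2=Tq_0(1-q_0)$ and $j=\lfloor Tq_0+\sigma\rfloor$. Along any sequence with $\sigma\to\infty$, the variable $(X-Tq_0)/\sigma$ has second moment $1$ and converges in law to a standard normal $Z$. The probability above tends to $\Pr(Z\le1)>1/2$. The expectation, divided by $\sigma$, tends to $\mathbb E[Z\,\mathbb I(Z\le1)]<0$. This gives $c_0$.

For $q_0=0.2$ and $T=8$, take $j=2$. Then $\Pr(X=1)=0.3355\ldots$ and $\Pr(X=2)=0.2936\ldots$, so both inequalities hold. ∎

## E Certificates from Sampled Votes

**Greedy ranking.** Let $\varepsilon=\gamma/(10T)$, and draw

$$N\ge\frac{4}{\pi_T\varepsilon^2}\ln\frac{2C^2(d+1)^T}{\beta}$$

independent groups after the attack is fixed. For all labels $c,c'$ and all $|A|\le T$, estimate the mean of $(\mathbb I(h'(z)=c)-\mathbb I(h'(z)=c'))L_A$ by its sample average. Each such variable has absolute value and second moment at most $1/\pi_T$. By Bernstein's inequality, all errors are at most $\varepsilon$ with probability at least $1-\beta$.

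Let $y'\ne y$ be the sampled winner, and run the greedy ranking on the estimates. On the event above, $\mathbb Eg_y\le\varepsilon$. The argument for (11) and (12) shows that $(M^*,y)$ has true gain at least $\gamma/T-\varepsilon$ while fewer than $r$ modified features are listed. Each gain is estimated within $2\varepsilon$, so every chosen pair has true gain at least $\gamma/T-5\varepsilon=\gamma/(2T)$. The proof of Lemma 2 does not use maximality of the gains. Detection is therefore certified by (5) with its right side multiplied by $4$.

**Clean statistics.** A lower confidence bound on the clean margin can serve as $\Delta$ in (4) and (8). Given simultaneous confidence intervals for the scores, the $i$-th largest score lies between the $i$-th largest lower endpoint and the $i$-th largest upper endpoint. Replacing each term $\xi_i\alpha_i$ in (7) by its maximum over this range gives a valid certificate at the same confidence level.
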